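# MONOTONE MAXIMUM LIKELIHOOD FOR FUNCTIONAL/LONGITUDINAL DATA: PHASE TRANSITIONS TO BIAS AND INCONSISTENCY IN THE BALANCED GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximum likelihood is the natural way to use within-subject correlation when estimating a monotone mean function. We show that it can be ruined by taking more measurements. The setting is a correctly specified Gaussian model with $n$ subjects, $k$ random visits per subject, continuously differentiable trajectories, constant noise variance, and a mean with positive derivative. The model has a random slope, in the sense that the reproducing kernel Hilbert space of the covariance contains a function with positive derivative. When the covariance is known and $k$ is at least a positive power of $n$, we find the limiting behavior of the estimator for every relative order of $k$ and $n$. For $k\ll n^{1/2}$, it has the Chernoff limit of an oracle that sees the subject effects. For $n^{1/2}\ll k\ll n^2$, an explicit bias of order $(k/n^2)^{1/3}$ dominates. For $k$ proportional to $n^2$, it converges to a wrong curve, given by a variational problem. For $k\gg n^2$, it diverges at rate $(k/n^2)^{1/4}$ along a curve unrelated to the true mean. If the covariance has rank $r$, its scale is also estimated, and $n,k\to\infty$, consistency is lost at the sharp threshold $k=2r\log n$. With known covariance and $k$ at least a power of $n$, constraining the predicted subject effects to sum to zero restores the optimal rate.

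**Key words and phrases:** Chernoff distribution, generalized least squares, inconsistency, isotonic regression, mixed effects, phase transition, sparse and dense functional/longitudinal data.

## 1. Introduction

Many longitudinal studies follow a quantity whose population mean moves in one direction. Chen, Gao, Fu and Zhu (2019) studied one example, the loss of gray matter with age in the Alzheimer's Disease Neuroimaging Initiative. Such data carry two kinds of structure: the mean is monotone, and repeated measurements on one person are strongly correlated. Their estimator uses the first. They left the use of the second as an open problem.

We consider the balanced Gaussian version of their model,

$$y_{ij}=m(s_{ij})+\eta_i(s_{ij})+\sigma\varepsilon_{ij},\qquad j=1,\dots,k;\ i=1,\dots,n. \tag{1.1}$$

The visit times $s_{ij}$ are independent, with a positive continuous density $f$ on $[0,1]$. The mean $m$ has a positive continuous derivative $\dot m$. The subject effects $\eta_i$ are centered Gaussian processes with covariance $\gamma$ and continuously differentiable paths, and the $\varepsilon_{ij}$ are standard normal. We write $N=nk$.

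Without a shape constraint, the passage from sparse to dense sampling is well understood (Cai and Yuan (2011); Zhang and Wang (2016)). The error decreases with $k$ until it reaches the order $n^{-1/2}$, where it stays. Chen et al. (2019) proved the same for a monotonized local linear estimator that ignores the correlation. Conventional kernel estimators gain nothing from the correlation (Lin and Carroll (2000)), whereas estimators based on the full generalized least squares criterion do (Wang (2003); Lin et al. (2004)). This suggests maximizing the Gaussian likelihood over all monotone functions, which also avoids a bandwidth.

The literature on order restrictions supports that suggestion. Davidov and Rosen (2011) found gains from constrained maximum likelihood in parametric mixed models. In other monotone problems with a nondiagonal criterion, the estimator behaves locally like an ordinary isotonic regression (Groeneboom (1996); Mammen and Yu (2007)). Limit laws for ordinary isotonic regression are known for independent and for dependent errors (Brunk (1970); Anevski and Hössjer (2006)). We know of no limit theory for the monotone maximum likelihood estimator (MLE) in (1.1) as $k$ grows.

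We supply this theory, and it contradicts the usual sparse-to-dense picture. First, with known covariance and $n^\delta\le k\ll n^2$, we decompose the error into a Chernoff term, a Gaussian term, and a bias that *increases* with $k$. Second, in models with a random slope, we prove that the MLE is inconsistent when $k$ is of order $n^2$ and diverges when $k\gg n^2$, and we identify both limits. Third, for such models with a covariance of finite rank $r$, we show that estimating a single variance component moves the breakdown from $n^2$ to exactly $2r\log n$ visits. Finally, with known covariance, we give a bandwidth-free correction that has an oracle expansion whenever $n\to\infty$ and $k\ge n^\delta$.

Section 2 defines the estimators and states the results. Section 3 works out the random-slope model, and Section 4 discusses the scope. The assumptions are collected in the Appendix, and the lemmas and proofs are in the Supplementary Material that follows it.

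## 2. Estimation Procedure and Theory

### 2.1. Monotone maximum likelihood estimation

Let $y_i=(y_{ij})_j$, $g_i=(g(s_{ij}))_j$, and $\Gamma_i=(\gamma(s_{ij},s_{il}))_{j,l}$. When $\gamma$ and $\sigma$ are known, the MLE is

$$\widehat m=\arg\min_{g\text{ nondecreasing}}\ \sum_{i=1}^n(y_i-g_i)^T(\sigma^2I+\Gamma_i)^{-1}(y_i-g_i).$$

It is unique at the visit times. We extend it, and all later estimators, to a right-continuous step function.

Let $(\mathcal H,\|\cdot\|)$ be the reproducing kernel Hilbert space of $\gamma$. By the usual mixed model identity, $\widehat m$ is also obtained by minimizing

$$\sigma^{-2}\sum_{i,j}\{y_{ij}-g(s_{ij})-b_i(s_{ij})\}^2+\sum_i\|b_i\|^2 \tag{2.1}$$

over nondecreasing $g$ and $b_1,\dots,b_n\in\mathcal H$.

### 2.2. Theoretical results

Limits are taken along sequences $(n,k)$ with $N\to\infty$. Let $W$ be a two-sided standard Brownian motion, and let $\mathcal Z=\arg\min_t\{W(t)+t^2\}$, which has Chernoff's distribution. Put

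$$\kappa=2E\max_t\{W(t)-t^2/2\}=1.99238\ldots,$$

where the numerical value is from Janson, Louchard and Martin-Löf (2010). Define $\bar\eta=n^{-1}\sum_i\eta_i$ and

$$\lambda=\Big(\frac{k}{n^2}\Big)^{1/3},\qquad \Psi(g)=\kappa\int_0^1\Big\{\frac{f(t)}{\sigma^2}\Big\}^{1/3}\{\dot g(t)_+\}^{2/3}dt,$$

$$A(s)=\Big\{\frac{4\sigma^2\dot m(s)}{f(s)}\Big\}^{1/3},\qquad B(s)=\frac\kappa3\int_0^1\frac{\partial\gamma(s,t)}{\partial t}\Big\{\frac{f(t)}{\sigma^2\dot m(t)}\Big\}^{1/3}dt.$$

Let $m^{o}$ be the ordinary isotonic regression of the unobservable responses $y_{ij}-\eta_i(s_{ij})$. For fixed $s\in(0,1)$, set $Z_N=N^{1/3}\{m^o(s)-m(s)\}/A(s)$. Then $Z_N$ is independent of $\bar\eta$, and the classical limit theorem gives $Z_N\to_d\mathcal Z$.

**Theorem 1.** *Suppose that Assumptions (A) and (B) hold and $k/n^2\to0$. Then, for fixed $s\in(0,1)$,*

$$\widehat m(s)-m(s)=N^{-1/3}A(s)Z_N+\bar\eta(s)+\lambda B(s)+o_p(N^{-1/3}+\lambda).$$

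The three terms have the same order when $k\asymp n^{1/2}$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*Case 1. If $k/n^{1/2}\to0$, then $N^{1/3}\{\widehat m(s)-m(s)\}\to_dA(s)\mathcal Z$.*

*Case 2. If $k/n^{1/2}\to C_0\in(0,\infty)$, then, with independent summands,*

$$n^{1/2}\{\widehat m(s)-m(s)\}\to_d C_0^{-1/3}A(s)\mathcal Z+\mathcal N\big(C_0^{1/3}B(s),\gamma(s,s)\big).$$

*Case 3. If $k/n^{1/2}\to\infty$, then $(n^2/k)^{1/3}\{\widehat m(s)-m(s)\}\to_pB(s)$.*

The bias does not level off. Below, "locally uniformly" means uniformly on compact subsets of $(0,1)$, in probability.

**Theorem 2.** *Suppose that Assumption (A) holds.*

*(a) If $\lambda\to\lambda_0\in(0,\infty)$, then $\widehat m\to m+u$ locally uniformly, where $u$ is the unique minimizer of*

$$\|h\|^2-\lambda_0\Psi(m+h)\quad\text{over }h\in\mathcal H\text{ with }m+h\text{ nondecreasing}.$$

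*Moreover, $u\equiv0$ if and only if $B\equiv0$. Under Assumption (C), $B\not\equiv0$, and the MLE is inconsistent.*

*(b) If $\lambda\to\infty$ and Assumption (C) holds, then $(n^2/k)^{1/4}\,\widehat m\to u_\infty$ locally uniformly, where $u_\infty$ is the unique minimizer of*

$$\|h\|^2-\Psi(h)\quad\text{over nondecreasing }h\in\mathcal H.$$

*The function $u_\infty$ is nonconstant and does not depend on $m$. Here, $n$ may remain bounded.*

**Remark 1.** A steeper curve leaves isotonic regression more freedom to fit noise. Lemma 4 shows that, around an increasing curve $g$, this lowers the standardized residual sum of squares by about $N^{1/3}\Psi(g)$. In (2.1), one can add $h$ to $g$ and subtract it from every $b_i$, at a cost of about $n\|h\|^2$. The ratio of the two scales is $N^{1/3}/n=\lambda$. The order $N^{1/3}$ is familiar from the degrees of freedom of isotonic regression (Meyer and Woodroofe (2000)). Here, it feeds back into the estimated curve.

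Next, suppose that $\sigma$ is known and the covariance is modeled as $\tau\gamma$, with true value $\tau=1$. Let $(\widehat m_*,\widehat\tau)$ be any global maximizer of the likelihood over nondecreasing $g$ and $\tau\ge0$.

**Theorem 3.** *Suppose that Assumptions (A) and (C) hold, $\dim\mathcal H=r<\infty$, and $n,k\to\infty$.*

*(a) If $\limsup k/\log n<2r$, then $\widehat m_*\to m$ locally uniformly.*

*(b) If $\liminf k/\log n>2r$, then there are $c>0$ and $\delta\in(0,1/2)$ such that*

$$\Pr\big\{\widehat m_*(1-\delta)-\widehat m_*(\delta)\ge c(N/\log N)^{1/2}\big\}\to1.$$

**Remark 2.** These failures occur in the interior, so they are distinct from the known boundary spikes of isotonic estimators. They also reverse the pattern of Neyman and Scott (1948). There, inconsistency comes from having too few measurements per subject. Here, it comes from having too many, although the random effects are integrated out under their true law.

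### 2.3. An estimator that adapts to the sampling density

Remark 1 suggests forbidding a common shift of the subject effects. Let $\widetilde m$ be obtained by minimizing (2.1) subject to

$$b_1+\dots+b_n=0.$$

This is again a convex quadratic program without a tuning parameter. In unconstrained mixed models, such identities often hold automatically (Searle (1997)). Under the order restriction, the identity must be imposed.

**Theorem 4.** *Suppose that Assumptions (A) and (B) hold and $n\to\infty$. With no upper bound on $k$, for fixed $s\in(0,1)$,*

$$\widetilde m(s)-m(s)=N^{-1/3}A(s)Z_N+\bar\eta(s)+o_p(N^{-1/3}).$$

**Remark 3.** The factor $A(s)$ involves $\sigma^2$ alone, whereas the local variance in Chen et al. (2019) involves $\sigma^2+\gamma(s,s)$. Thus, $\widetilde m$ keeps the gain from modeling the correlation. When $\gamma(s,s)>0$, its rate $N^{-1/3}+n^{-1/2}$ cannot be improved uniformly over a $C^1$ neighborhood of $m$. Indeed, the Kullback–Leibler divergence between $m$ and $m+h$ is at most $\min\{N\int h^2f/(2\sigma^2),\,n\|h\|^2/2\}$. The two-point method then applies to a bump of height and width of order $N^{-1/3}$, and to $h=n^{-1/2}\gamma(s,\cdot)$.

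## 3. The Random-Slope Model

Take $\gamma(s,t)=\omega_0+\omega_1st$ with $\omega_0,\omega_1>0$, and let $f\equiv1$, $\sigma=1$, and $m(s)=\mu s$ with $\mu>0$. Let $\vartheta>0$ solve

$$\vartheta(\mu+\vartheta)^{1/3}=\frac{\kappa\omega_1}{3}\Big(\frac k{n^2}\Big)^{1/3}.$$

For $h(s)=a_0+a_1s$, we have $\|h\|^2=a_0^2/\omega_0+a_1^2/\omega_1$, so the variational problems are one-dimensional. Applying Corollary 1 and Theorem 2 along subsequences gives

$$\frac{\widehat m(s)-m(s)}{\vartheta}\to_p s,\qquad 0<s<1,$$

whenever $k/n^{1/2}\to\infty$. The MLE therefore overstates the rate of change by $\vartheta$, which is strictly increasing and unbounded in $k$. With a random intercept only, $B\equiv0$.

## 4. Discussion

In model (1.1) with a random slope and known covariance, the monotone MLE has two phase transitions. It loses the optimal rate beyond $k\asymp n^{1/2}$ and loses consistency at $k\asymp n^2$. Neither is caused by misspecification, and centering the subject effects removes both.

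Our results are asymptotic, and we report no numerical study. They do not cover bounded or unequal numbers of visits, non-Gaussian errors, or flat parts of $m$. Theorem 3 concerns the global maximizer and does not exclude a well-behaved local one. A version of Theorem 4 with an estimated covariance remains to be proved.

## Appendix

### Assumptions

**(A) Time points, true functions and errors.**

(A1) The $s_{ij}$ are i.i.d., with a positive continuous density $f$ on $[0,1]$.

(A2) $m\in C^1[0,1]$, $\min\dot m>0$, and $\sigma>0$.

(A3) The $\eta_i$ are i.i.d. centered Gaussian elements of $C^1[0,1]$, with covariance $\gamma$. The $\varepsilon_{ij}$ are i.i.d. $\mathcal N(0,1)$. The times, subject effects and errors are independent. None of $f,m,\gamma,\sigma$ depends on $(n,k)$.

**(B) Number of visits.** $k\ge n^{\delta}$ for some fixed $\delta>0$.

**(C) Random slope.** $\mathcal H$ contains a function $h_0$ with $\min\dot h_0>0$.

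Assumption (B) holds automatically in Theorem 2. Assumption (C) holds for every model with a random linear term, and whenever $\mathcal H$ is dense in $C^1[0,1]$.

## Supplementary Material

The proof has three stages. Lemmas 2 and 3 reduce each estimator to an ordinary isotonic regression around a shifted curve. Lemma 4 determines the shift. Lemma 5 gives the local fluctuations.

### S1. Notation and deterministic bounds

Replace time $s$ by $\int_0^sf$ and divide the responses by $\sigma$. All statements are equivariant under these changes, so we assume $f\equiv1$ and $\sigma=1$. By (A3), $\mathcal H$ embeds compactly in $C^1[0,1]$ (Bogachev (1998), Chapter 3). We write "whp" for "with probability tending to one". The positive constants $c,C$ may change from line to line.

Let $t_1<\dots<t_N$ be the pooled times. Vectors are listed in this order, and a function is identified with its vector of values. We write $|x|$ for the Euclidean norm, $\mathcal M$ for the cone of nondecreasing vectors, and $\Pi$ for the projection onto $\mathcal M$. A *window* is a set of consecutive indices. Standard bounds for uniform order statistics show that the following holds whp.

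**(D)** All spacings lie in $(N^{-3},2N^{-1}\log N)$, and $|N(t_b-t_a)/(b-a)-1|\le N^{-1/10}$ whenever $b-a\ge N^{1/4}$.

Set $L=\lambda^{3/4}$ in the setting of Theorem 2(b), and $L=1$ otherwise. Put

$$\ell=\lceil(N/L)^{2/3}\rceil,\qquad J=N^{1/3}L^{2/3}.$$

Then $\ell\ge N^{1/2}$, $N/\ell\sim J$, and $\ell^{1/2}\sim J/L$. If $L=1$, then $J=n\lambda$. In Theorem 2(b), $J=nL^2=k^{1/2}$. Define

$$\|x\|_w=\max_{\text{windows }\mathcal I,\ |\mathcal I|\le\ell}|\mathcal I|^{-1/2}\Big|\sum_{a\in\mathcal I}x_a\Big|,\qquad V(x)=\|x\|_\infty+\sum_a|x_{a+1}-x_a|.$$

The first is a sliding window norm of Yang and Barber (2019), and part (c) below is a version of their bound. A union bound gives $\|\varepsilon\|_w\le C(\log N)^{1/2}$ whp.

**Lemma 1.** *(a) For all $x,d$, we have $|x^Td|\le C\|x\|_w\{J^{1/2}|d|+(J/L)V(d)\}$.*

*(b) If $g$ has Lipschitz constant $R$ and $d=\Pi(g+x)-g$, then $V(d)\le C(R+\|x\|_\infty)$.*

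*(c) If (D) holds, $g$ is nondecreasing with Lipschitz constant $RL$, and $d=\Pi(g+x)-g$, then*

$$\|(|d_a|)_a\|_w+J^{-1/2}|d|\le C(R+\|x\|_w).$$

*(d) If $\theta_N\in\mathcal M$, $g_N$ has Lipschitz constant $O_p(1)$, and $|\theta_N-g_N|^2=o_p(N)$, then $\theta_N-g_N\to0$ locally uniformly.*

*Proof.* (a) Split the indices into at most $CJ$ windows of length at most $\ell$. On each window $\mathcal I$, summation by parts bounds the contribution by $\|x\|_w|\mathcal I|^{1/2}$ times the sum of $\min_{\mathcal I}|d_a|$ and the variation of $d$ on $\mathcal I$. Add these bounds and apply Cauchy–Schwarz.

(b) The vector $\Pi(g+x)$ is monotone, and its entries lie between the extremes of $g+x$.

(c) The average of $x$ over any window $\mathcal I$ is at most $2\|x\|_w\min(|\mathcal I|,\ell)^{-1/2}$ in absolute value. The max–min formula states that $\Pi(z)_a=\max_{l\le a}\min_{b\ge a}\bar z_{[l,b]}$. Choose $b=\min(a+\ell-1,N)$ for an upper bound, and $l=\max(a-\ell+1,1)$ for a lower bound. Since $L\ell/N\le C\ell^{-1/2}$, this gives

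$$|d_a|\le C(R+\|x\|_w)\min(\ell,a,N+1-a)^{-1/2}.$$

Summation proves the claim.

(d) By monotonicity and the Lipschitz bound, half of a fixed discrepancy at an interior point persists on a one-sided neighborhood. Its length is bounded below in probability, so it contains a positive fraction of the design. ∎

### S2. The centered subject effects are negligible

Let $\mathbb H=\{\beta\in\mathcal H^n:\sum_i\beta_i=0\}$. For $x\in\mathbb R^N$, let $\beta^x$ minimize

$$\sum_{i,j}\{x_{ij}-\beta_i(s_{ij})\}^2+\sum_i\|\beta_i\|^2$$

over $\mathbb H$, and put $(Px)_{ij}=\beta_i^x(s_{ij})$. The reproducing kernel of $\mathbb H$ is $(\mathbf 1\{i=l\}-1/n)\gamma(s,t)$, which is the covariance of the processes $\eta_i-\bar\eta$. If $\widetilde\Gamma$ is its Gram matrix at the observations, then $I-P=(I+\widetilde\Gamma)^{-1}$. In particular, $0\preceq P\preceq I$.

**Lemma 2.** *Assume (A) and (B), and fix $\zeta>0$. The following hold whp.*

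*(a) Every window $\mathcal I$ satisfies $\mathbf 1_{\mathcal I}^TP\mathbf 1_{\mathcal I}\le N^\zeta k^{-2/3}|\mathcal I|$.*

*(b) For every $d\in\mathbb R^N$, we can write $Pd=x'+x''$, where*

$$\|x'\|_w\le N^\zeta k^{-1/6}V(d),\qquad |x''_a|\le N^\zeta k^{-2/3}\big(|d_a|+N^{-1/2}|d|\big)\quad\text{for all }a.$$

*Proof.* Write $\rho=k^{-2/3}$, and let $\|\cdot\|_{(p)}$ be the $L^p$ norm of a random variable.

*Step 1: comparison of norms.* On $\mathcal H$, define

$$q(h)=\|h\|^2+k\int h^2,\qquad q_i(h)=\|h\|^2+\sum_jh(s_{ij})^2.$$

The embedding in $C^1$ gives $h(s)^2\le2h(t)^2+C(s-t)^2\|h\|^2$. Averaging over $t$ in an interval of length $k^{-1/3}$ containing $s$ yields

$$\|h\|_\infty^2\le C\rho\,q(h). \tag{S.1}$$

Let $\Theta\ge1$ be the least number such that $\Theta^{-1}q\le q_i\le\Theta q$ for all $i$, both for the full data and after deleting any one observation. Always $\Theta\le Ck$. Divide $[0,1]$ into $\lceil k^{1/2}\rceil$ equal cells. If every subject's count in every cell is between one half and twice its mean, the same pointwise inequality gives $\Theta\le C$ for large $k$. The exceptional probability is at most $CN\exp(-ck^{1/2})$. By (B), all moments of $\Theta$ are therefore bounded.

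Let $|\cdot|_*$ be the Hilbert norm dual to $q^{1/2}$. For a bounded function $\phi$, define

$$\nu_i(h)=\sum_j\phi(s_{ij})h(s_{ij})-k\int\phi h,\qquad U_i(\phi)=|\nu_i|_*^2+\rho\max_j\phi(s_{ij})^2.$$

The functional $\nu_i$ is a sum of $k$ independent centered terms. By (S.1), $EU_i(\phi)\le Ck\rho\int\phi^2$. If $\phi$ is the indicator of an interval of length $z$, Rosenthal's inequality in Hilbert space (Pinelis (1994)), followed by the version for nonnegative sums, gives

$$EU_i(\phi)^p\le C_p\rho^p\{kz+(kz)^p\},\qquad \Big\|\sum_iU_i(\phi)\Big\|_{(p)}\le C_p\rho(1+Nz). \tag{S.2}$$

*Step 2: size of the fit.* On $\mathbb H$, the centering terms in $\sum_i\nu_i(\beta_i)$ cancel. Hence, $\beta^\phi$ maximizes $\sum_i\{2\nu_i(\beta_i)-q_i(\beta_i)\}$ over $\mathbb H$, and the maximum is $\phi^TP\phi$. Dropping the constraint gives

$$\phi^TP\phi=\sum_iq_i(\beta_i^\phi)\le\Theta\sum_iU_i(\phi). \tag{S.3}$$

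Write $q_i(\cdot,\cdot)$ for the associated bilinear form. By stationarity, $\nu_i-q_i(\beta^\phi_i,\cdot)$ is the same functional $\nu_0$ for all $i$. Moreover, $|\nu_i-\nu_0|_*^2$ and $q_i(\beta_i^\phi)$ agree within a factor $\Theta$. Thus, (S.3) gives $|\nu_0|_*^2\le4\Theta^2\bar U$, where $\bar U=n^{-1}\sum_iU_i(\phi)$. By (S.1),

$$\|\beta_i^\phi\|_\infty^2\le C\rho\Theta^4\{U_i(\phi)+\bar U\}. \tag{S.4}$$

This also holds after deleting one observation, because the second term of $U_i$ covers the change in $\nu_i$.

*Step 3: the mean.* Delete observation $a=(i,j)$, and let $\beta^{\phi,a}$ be the $i$th component of the resulting fit. Let $G_a(s,t)$ be the $(i,i)$ block of the reproducing kernel of $\mathbb H$ under the form $\sum_lq_l$, with this observation deleted. Neither depends on $s_{ij}$, and $|G_a|\le C\Theta\rho$ by (S.1). If the observation is reinserted at time $t$, the rank-one update formula shows that the $i$th component becomes

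$$\beta^{\phi,a}(\cdot)+\frac{G_a(\cdot,t)}{1+G_a(t,t)}\{\phi(t)-\beta^{\phi,a}(t)\}. \tag{S.5}$$

By the Schur complement formula for $I+\widetilde\Gamma$, the form $\phi^TP\psi$ increases by

$$D_a(t)=\phi(t)\psi(t)-\frac{\{\phi(t)-\beta^{\phi,a}(t)\}\{\psi(t)-\beta^{\psi,a}(t)\}}{1+G_a(t,t)}. \tag{S.6}$$

Using (S.5), define the deterministic linear operator $K\psi(s)=E\{\beta_1^\psi(s)\mid s_{11}=s\}$. Then

$$E(\phi^TP\psi)=N\int\phi\,K\psi=E(\phi^TK\psi).$$

The subjects are exchangeable and their fitted effects sum to zero, so $E\beta_1^\psi(s)=0$. Consequently, $K\psi(s)$ is the expected difference between the fits at $s$ obtained by reinserting at $t=s$ and at an independent uniform time. The first term of (S.5) cancels in this difference. By (S.4) and Cauchy–Schwarz, $E(\Theta\|\beta^{\psi,a}\|_\infty)\le C\rho k^{1/2}(\int\psi^2)^{1/2}$. Since $\rho k^{1/2}\le1$, we obtain

$$|K\psi(s)|\le C\rho\Big\{|\psi(s)|+\Big(\int\psi^2\Big)^{1/2}\Big\}. \tag{S.7}$$

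*Step 4: the fluctuation.* We use Theorem 2 of Boucheron et al. (2005). If $T$ is a function of independent variables, $T_a'$ is obtained by resampling the $a$th, and $E'$ averages over the resampled variable, then

$$\|T-ET\|_{(2p)}^2\le C_p\Big\|\sum_aE'(T-T_a')^2\Big\|_{(p)},\qquad p\ge1.$$

Let $\phi$ and $\psi$ be indicators of intervals, the first of length $z$, and take $T=\phi^TP\psi$. Put $Y=\Theta\rho+\max_a\|\beta^{\psi,a}\|_\infty$. By (S.2) and (S.4), $\|Y\|_{(p)}\le N^{o(1)}k^{-1/6}$ for every fixed $p$. By (S.6),

$$|D_a(t)|\le CY\phi(t)+(1+Y)\|\beta^{\phi,a}\|_\infty.$$

Since $T-T_a'=D_a(s_a)-D_a(s_a')$, it follows that

$$\sum_aE'(T-T_a')^2\le CY^2\Big\{\sum_a\phi(s_a)+Nz\Big\}+C(1+Y)^2\Theta^4k\rho\sum_iU_i(\phi).$$

By (S.2) and Hölder's inequality, the right side has $L^p$ norm at most $N^{o(1)}k^{-1/3}(1+Nz)$. The sum $\phi^TK\psi$ has independent terms bounded by $C\rho\phi(s_a)$, so Rosenthal's inequality applies to it. The two means agree, and hence

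$$\|\phi^T(P\psi-K\psi)\|_{(2p)}\le N^{o(1)}k^{-1/6}(1+Nz)^{1/2}. \tag{S.8}$$

*Step 5: uniformity.* Take $p$ large and apply Markov's inequality. Then (S.2), (S.3) and (S.8) give bounds that hold whp, with a loss of $N^{\zeta/2}$, simultaneously for all intervals whose endpoints are multiples of $N^{-3}$. On (D), each window $\mathcal I$ is cut out by such an interval, with $1+Nz\le C|\mathcal I|\log N$. This proves (a).

For (b), extend $d$ to a step function $\psi$ that jumps at grid points between consecutive $t_a$. It is a linear combination of indicators of grid intervals, and the absolute values of the coefficients sum to at most $V(d)$. Also, $\int\psi^2\le C|d|^2N^{-1}\log N$. Take $x''=K\psi$ and $x'=P\psi-K\psi$, and use linearity and (S.7). ∎

Put $m_0=m+\bar\eta$, and define

$$F_x(g)=\operatorname{dist}^2(g+x,\mathcal M)-|x|^2=\min_{d:\ g+d\in\mathcal M}(|d|^2-2x^Td).$$

**Lemma 3.** *In the settings of Theorems 1 and 2, there are random $v\in\mathcal H$ and $x\in\mathbb R^N$ such that*

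$$\widehat m=\Pi(m_0+v+x),\qquad v=\arg\min_{h\in\mathcal H}\{F_x(m_0+h)+n\|h\|^2\}. \tag{S.9}$$

*Moreover, $\|x-\varepsilon\|_w\le N^{-c}$ and $|\widehat m-m_0-v|^2\le CJ\log N$ whp. In the setting of Theorem 4, $\widetilde m=\Pi(m_0+x)$ for a vector $x$ with $\|x-\varepsilon\|_w\le N^{-c}$ whp.*

*Proof.* In (2.1), write $b_i=\beta_i-v$, with $\beta\in\mathbb H$. The penalty becomes $\sum_i\|\beta_i\|^2+n\|v\|^2$. For $\widetilde m$, fix $v=0$ throughout the argument. Let

$$e_{ij}=\varepsilon_{ij}+(\eta_i-\bar\eta)(s_{ij}),\qquad \xi=(I-P)e,\qquad d=\widehat m-m_0-v.$$

At the optimum, $\beta$ has values $P(e-d)$. Freeze $\beta$ there, and put $x=e-P(e-d)=\xi+Pd$. The remaining criterion is $|m_0+v+x-g|^2+n\|v\|^2$, which proves (S.9).

Given the design, $\xi=E(\varepsilon\mid e)$ and $\varepsilon-\xi\sim\mathcal N(0,P)$. Take $\zeta$ small in Lemma 2. Part (a) and a union bound give $\|\xi-\varepsilon\|_w\le N^{-c}$ whp. It remains to bound $Pd$. All bounds below hold whp.

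If $k\le n^{3/2}$, split $Pd=x'+x''$ as in Lemma 2(b). If $k>n^{3/2}$, take $x'=Pd$ and $x''=0$. In the latter case, Lemma 2(a), Cauchy–Schwarz, and $P\preceq I$ give $\|x'\|_w\le N^\zeta k^{-1/3}|d|$. In both cases,

$$|x''|\le o(1)|d|,\qquad \|x''\|_\infty\le o(1)V(d).$$

Set $X=1+\|\xi\|_w+\|x'\|_w$. Since $\|\dot m_0\|_\infty\le CL$, Lemma 1(b) yields

$$V(d)\le C(L+\|v\|+X).$$

Let $v_0=Lh_0$ in Theorem 2(b), and let $v_0=0$ otherwise, where $n\to\infty$. Then $m_0+v_0$ is increasing and $n\|v_0\|^2\le CJ$. Comparing $(\widehat m,v)$ with $(m_0+v_0,v_0)$ gives $|d|^2+n\|v\|^2\le2x^Td+CJ$. By Lemma 1(a),

$$\{1-o(1)\}|d|^2+n\|v\|^2\le CJ+CX\big\{J^{1/2}|d|+(J/L)(L+\|v\|+X)\big\}.$$

In Theorems 1 and 2, $(J/L)^2\le CnJ$, and in Theorem 4, $v=0$. Young's inequality therefore gives

$$|d|^2+n\|v\|^2\le CJX^2. \tag{S.10}$$

If $k\le n^{3/2}$, then $L=1$ and $\|v\|\le C\lambda^{1/2}X$. Thus, $V(d)\le CX$ and $\|x'\|_w\le CN^\zeta k^{-1/6}X$. If $k>n^{3/2}$, then $J\le k^{5/9}$, and so $\|x'\|_w\le CN^\zeta k^{-1/18}X$. Either way, $\|x'\|_w\le N^{-c}X$. The definition of $X$ now forces $X\le C(\log N)^{1/2}$. This proves the required bounds on $x'$ and $d$.

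Finally, suppose that $k\le n^{3/2}$. Then $\lambda\le n^{-1/6}$, so $\|v\|\to0$, and $m_0+v$ is increasing with bounded slope. Lemmas 1(c) and 2(b) give

$$\|x''\|_w\le CN^\zeta k^{-2/3}(X+\|x''\|_w).$$

Hence, $\|x''\|_w\le N^{-c}$. ∎

### S3. The gain from fitting noise, and the local limit

**Lemma 4.** *Suppose that $\|x-\varepsilon\|_w\le N^{-c}$ whp. Let $g_N$ be random elements of $C^1[0,1]$, which may depend on $x$.*

*(a) If $g_N\to_pg$ in $C^1$, where $g$ is fixed and $\min\dot g>0$, then $J^{-1}F_x(Lg_N)\to_p-\Psi(g)$.*

*(b) If $(g_N)$ is tight in $C^1$, then $J^{-1}F_x(Lg_N)\ge-\Psi(g_N)-o_p(1)$.*

*(c) Uniformly over $g\in C^1$, we have $J^{-1}F_x(Lg)\ge-O_p(1)(1+\|\dot g\|_\infty)$.*

*Proof.* We first prove (a) for $g_N=g$. By Lemma 1(b) and (c), the minimizers defining $F_x(Lg)$ and $F_\varepsilon(Lg)$ satisfy $|d|\le C(J\log N)^{1/2}$ and $V(d)\le CL(\log N)^{1/2}$ whp. Lemma 1(a) then gives $F_x(Lg)-F_\varepsilon(Lg)=o_p(J)$. We may therefore take $x=\varepsilon$ and condition on a sequence of designs satisfying (D).

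Write $g_a=Lg(t_a)$. For any $\theta$,

$$(\theta_a-g_a)^2-2\varepsilon_a(\theta_a-g_a)=2\int\big(\mathbf 1\{\theta_a>z\}-\mathbf 1\{g_a>z\}\big)(z-g_a-\varepsilon_a)\,dz.$$

Take $\theta=\Pi(Lg+\varepsilon)$. By the convex minorant characterization, the set $\{a:\theta_a>z\}$ minimizes the sum of $z-g_a-\varepsilon_a$ among all sets of the form $\{a>b\}$. Consequently, $F_\varepsilon(Lg)=-2\int M(z)\,dz$, where

$$M(z)=\max_{0\le b\le N}\sum_a\big(\mathbf 1\{a>b\}-\mathbf 1\{g_a>z\}\big)(g_a+\varepsilon_a-z).$$

Let $z=Lg(s)$ with $0<s<1$, and write $b=\#\{a:t_a\le s\}+t\ell$. After division by $\ell^{1/2}$, the last sum is distributed, as a process on a grid of mesh $1/\ell$, like $W(t)$ minus a drift. By (D), the drift converges to $\dot g(s)t^2/2$, uniformly for bounded $t$. It is at least $ct^2-C$, uniformly in $s$ and $t$. Thus, the rescaled maximum is dominated by the integrable variable $C+\max_t\{W(t)-ct^2\}$. Dominated convergence and Brownian scaling give

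$$\ell^{-1/2}EM\{Lg(s)\}\to(\kappa/2)\dot g(s)^{-1/3},$$

boundedly in $s$.

If $z$ lies at distance $w>0$ from the range of $Lg$, then $M(z)$ is bounded by the maximum of a Gaussian walk with drift $-w$ and $N$ steps. Its mean is at most $C\min(N^{1/2},w^{-1},Ne^{-w^2/2})$. These levels contribute $O(\log N)$ to the integral. Substituting $dz=L\dot g(s)\,ds$ for the other levels, and using $L\ell^{1/2}\sim J$, we obtain

$$EF_\varepsilon(Lg)=-J\{\Psi(g)+o(1)\}.$$

The gradient of $F_\varepsilon(Lg)$ with respect to $\varepsilon$ is $-2d$, where $d=\theta-Lg$. The projection inequality $(\varepsilon-d)^Td\ge0$ gives $|d|^2\le-F_\varepsilon(Lg)$. By the Gaussian Poincaré inequality, the variance of $F_\varepsilon(Lg)$ is at most $4E|d|^2=O(J)$. This proves (a) for fixed $g$.

Because $\mathcal M$ is a convex cone,

$$F_x(g+h)\le F_x(g)\quad\text{for every nondecreasing }h. \tag{S.11}$$

Let $\iota(s)=s$. For small $\delta>0$, (S.11) places $F_x(Lg_N)$ between $F_x\{L(g+\delta\iota)\}$ and $F_x\{L(g-\delta\iota)\}$ whp. Letting $\delta\to0$ proves (a).

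For (b), cover a compact subset of $C^1$ by finitely many balls of radius $\delta$. For a ball with center $g$, choose $g^\delta$ with derivative $\dot g_++\delta$. Every $h$ in the ball satisfies $F_x(Lh)\ge F_x(Lg^\delta)$ and $\Psi(g^\delta)\le\Psi(h)+C\delta^{2/3}$. Apply (a) to the finitely many $g^\delta$.

For (c), put $R=1+\|\dot g\|_\infty$. By (S.11), the convexity of $F_x$, and $F_x(0)\le0$,

$$F_x(Lg)\ge F_x(RL\iota)\ge RF_x(L\iota).$$

Now apply (a) to $\iota$. ∎

**Lemma 5.** *Let $L=1$. If $g_N\to_pm$ in $C^1$ and $\|x-\varepsilon\|_w\to_p0$, then, for fixed $s\in(0,1)$,*

$$\Pi(g_N+x)(s)-g_N(s)=m^o(s)-m(s)+o_p(N^{-1/3}).$$

*Proof.* We use Groeneboom's switch relation (Groeneboom and Jongbloed (2014)). Let $a$ be the last index with $t_a\le s$. For fixed $z$, put

$$S(b)=\sum_{l\le b}\{g_N(t_l)+x_l-g_N(s)-z\ell^{-1/2}\}.$$

Then $\ell^{1/2}\{\Pi(g_N+x)(s)-g_N(s)\}\le z$ if and only if the largest minimizer of $S$ is at least $a$.

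Let $W_N$ be the rescaled two-sided partial sum process of $\varepsilon$, started at $a$. Uniformly for bounded $t$,

$$\ell^{-1/2}\{S(a+t\ell)-S(a)\}=W_N(t)+\dot m(s)t^2/2-zt+o_p(1).$$

The contribution of $x-\varepsilon$ is at most $(1+|t|)\|x-\varepsilon\|_w$ for all $t$. Thus, the left side is at least $ct^2-O_p(1)(1+|t|)$, and its minimizers are tight.

The same statements hold for the pair $(m,\varepsilon)$, with the same $W_N$. The two rescaled minimizers therefore converge jointly to one variable, the minimizer of $W(t)+\dot m(s)t^2/2-zt$. This minimizer is almost surely unique and nonzero. Hence, for each $z$, the two switching events agree whp. Since $\ell^{1/2}\{m^o(s)-m(s)\}$ is tight, applying this on a fine finite grid of $z$ values proves the lemma. ∎

### S4. Proofs of the theorems

**Proof of Theorem 4.** Apply Lemmas 3 and 5, with $g_N=m+\bar\eta$. ∎

**Proof of Theorem 1.** Whp, $m_0$ is increasing, so $F_x(m_0)\le0$. By (S.9) and Lemma 4(c), $n\|v\|^2\le O_p(J)(1+\|v\|)$. Since $J/n=\lambda\to0$, we have $g_N:=m_0+v\to_pm$ in $C^1$. Lemma 5 gives

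$$\widehat m(s)-m(s)=N^{-1/3}A(s)Z_N+\bar\eta(s)+v(s)+o_p(N^{-1/3}).$$

The function $F_x$ is convex and differentiable. The first-order condition in (S.9) therefore implies

$$F_x(g_N+th)-F_x(g_N)\ge-2nt\langle v,h\rangle$$

for all $h\in\mathcal H$ and real $t$. Divide by $J$. For fixed $h$ and small fixed $|t|$, Lemma 4(a) yields

$$2t\langle v,h\rangle/\lambda\ge\Psi(m+th)-\Psi(m)+o_p(1).$$

Letting $t$ tend to zero from both sides, we obtain

$$\langle v,h\rangle/\lambda\to_p\frac\kappa3\int\dot m^{-1/3}\dot h.$$

The choice $h=\gamma(s,\cdot)$ gives $v(s)/\lambda\to_pB(s)$. ∎

Corollary 1 follows because $n^{1/2}\bar\eta(s)\sim\mathcal N(0,\gamma(s,s))$ is independent of $Z_N$.

**Proof of Theorem 2.** Let $(m_\infty,\alpha)=(m,1/\lambda_0)$ in (a), and $(m_\infty,\alpha)=(0,1)$ in (b). Then $m_0/L\to_pm_\infty$ in $C^1$ and $nL^2/J\to\alpha$. By (S.9), $w=v/L$ minimizes

$$\Lambda_N(h)=J^{-1}F_x(m_0+Lh)+(nL^2/J)\|h\|^2.$$

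Define

$$\Lambda(h)=\alpha\|h\|^2-\Psi(m_\infty+h),\qquad \mathcal D=\{h\in\mathcal H:m_\infty+h\text{ is nondecreasing}\}.$$

The functional $\Lambda$ is coercive, and it is weakly lower semicontinuous by the compact embedding. It is strictly convex on the closed convex set $\mathcal D$. It therefore has a unique minimizer $u$ on $\mathcal D$.

We can approximate $u$ in $\mathcal H$ by functions $h$ with $\min(\dot m_\infty+\dot h)>0$: use $(1-t)u$ in (a) and $u+th_0$ in (b), with $t\downarrow0$. Lemma 4(a) then gives $\Lambda_N(w)\le\Lambda(u)+o_p(1)$. By Lemma 4(c), $\|w\|=O_p(1)$, so $w$ is tight in $C^1$. By Lemma 4(b),

$$\Lambda(w)\le\Lambda(u)+o_p(1). \tag{S.12}$$

Lemma 3 gives $|\widehat m/L-m_0/L-w|^2=o_p(N)$. By Lemma 1(d), $\widehat m/L-m_\infty-w\to0$ locally uniformly. Since $\widehat m$ is monotone and $w$ has Lipschitz constant $O_p(1)$,

$$\max_{s\le t}\{(m_\infty+w)(s)-(m_\infty+w)(t)\}\to_p0. \tag{S.13}$$

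Consider any bounded deterministic sequence in $\mathcal H$ satisfying (S.12) and (S.13). Each of its weak limit points lies in $\mathcal D$ and minimizes $\Lambda$ there. Such a sequence thus converges to $u$ in $C^1$. It follows that $w\to_pu$ in $C^1$, which proves both limits.

In (a), zero is an interior point of $\mathcal D$, and the gradient of $\Lambda$ there is $-2B$, because $\langle B,h\rangle=(\kappa/3)\int\dot m^{-1/3}\dot h$. So $u=0$ exactly when $B=0$. Under (C), $\langle B,h_0\rangle>0$.

In (b), $\Lambda(th_0)=t^2\|h_0\|^2-t^{2/3}\Psi(h_0)<0$ for small $t>0$. Hence, $\Psi(u)>0$, and $u$ is nonconstant. ∎

**Proof of Theorem 3.** The estimator minimizes the continuous coercive function

$$\mathcal L(g,\tau)=Q_\tau(g)+\sum_i\log\det(I+\tau\Gamma_i),\qquad Q_\tau(g)=\sum_i(y_i-g_i)^T(I+\tau\Gamma_i)^{-1}(y_i-g_i).$$

Each $\Gamma_i$ has rank at most $r$ and trace at most $Ck$. Since $k\to\infty$, the law of large numbers shows that all but $o_p(n)$ of these matrices have $r$ eigenvalues exceeding one.

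(a) Here, $k=O(\log n)$ and $N=n^{1+o(1)}$. Also,

$$\mathcal L(\widehat m_*,\widehat\tau)\le\mathcal L(m,1)=\chi^2_N+O(n\log k)=N\{1+o_p(1)\}.$$

Hence, $r\log(1+\widehat\tau)\le k\{1+o_p(1)\}$. By hypothesis, there is a small $c_0>0$ such that $\widehat\tau\le N^{2-5c_0}$ whp. Further, $Q_{\widehat\tau}(\widehat m_*)\le2N$ whp, so $|y-\widehat m_*|^2\le2N(1+Ck\widehat\tau)$. Therefore, $|\widehat m_*|^2\le N^{3-4c_0}$ whp.

Round the coordinates of $\widehat m_*$ toward zero to multiples of $N^{-c_0}$, and round $\widehat\tau$ up to a multiple of $1/N$. Call the result $(g,\tau)$. The function $Q_\tau^{1/2}$ is 1-Lipschitz in $g$ and nonincreasing in $\tau$. The log-determinant sum increases by at most a constant. Thus,

$$\mathcal L(g,\tau)\le\mathcal L(m,1)+CN^{1-c_0}. \tag{S.14}$$

The monotone integer vector $N^{c_0}g$ has squared norm at most $N^{3-2c_0}$, so it takes at most $CN^{1-2c_0/3}$ distinct values. It is determined by those values and its jump positions. For large $N$, the pair $(g,\tau)$ therefore lies in a deterministic set of cardinality at most $\exp(N^{1-c_0/2})$.

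We now use the standard Hellinger bound for likelihood ratios, as in Wong and Shen (1995). For a fixed pair and given the design, a Gaussian integral gives $E\exp[-\{\mathcal L(g,\tau)-\mathcal L(m,1)\}/4]=e^{-H(g,\tau)}$, where

$$H(g,\tau)=\frac18\sum_i(g_i-m_i)^T\Big(I+\frac{1+\tau}2\Gamma_i\Big)^{-1}(g_i-m_i)+\frac12\sum_\mu\log\frac{1+(1+\tau)\mu/2}{\{(1+\mu)(1+\tau\mu)\}^{1/2}}.$$

Here, $\mu$ runs over the eigenvalues of all the $\Gamma_i$, and every term is nonnegative. Markov's inequality, a union bound, and (S.14) show that the rounded pair satisfies $H\le CN^{1-c_0/2}=o(n)$ whp.

If $\tau\ge2$, every eigenvalue $\mu\ge1$ contributes at least a positive constant to $H$. Hence, $\tau<2$ whp. The first sum then gives $|g-m|^2\le CkH=o(N)$. Lemma 1(d) completes the proof of (a).

(b) We first exhibit a pair with a small value of $\mathcal L$. Put $R=N\log^2N$, $z=y+Rh_0$, and $g_a=\max_{b\le a}z_b$. Whp, $\|y\|_\infty\le Y:=C(\log N)^{1/2}$. Then $0\le g_a-z_a\le2Y$, and $g_a=z_a$ unless $t_a-t_{a-1}\le CY/R$. The expected number of such spacings is at most $CN^2Y/R$. Therefore,

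$$|g-z|^2=O_p(N^2Y^3/R)=o_p(N).$$

For $\tau>0$, $Q_\tau(g)$ is the minimum over the $b_i$ of (2.1), with the penalty divided by $\tau$. Taking $b_i=-Rh_0$ and $\tau=R^2$ gives

$$\mathcal L(g,R^2)\le|g-z|^2+n\|h_0\|^2+nr\log(1+CkR^2)\le2rn\log n+o_p(N).$$

By hypothesis, there is $\delta\in(0,1/3)$ such that $Q_{\widehat\tau}(\widehat m_*)\le(1-3\delta)N$ whp.

Now retain only the observations with times in $[\delta,1-\delta]$. Let $e^\perp$ be the projection of their error vector onto the orthogonal complement of the span of the constant vector, $m$, and all vectors $(b_i(s_{ij}))$ with $b_i\in\mathcal H$. This span has dimension at most $nr+2=o(N)$, so $|e^\perp|^2=\{1-2\delta+o_p(1)\}N$. In finite rank, $\eta_i\in\mathcal H$ almost surely. Hence, for every $g$ and $\tau\ge0$,

$$Q_\tau(g)\ge|e^\perp|^2-2g^Te^\perp.$$

It follows that $\widehat m_*^Te^\perp\ge\delta N/3$ whp. The entries of $e^\perp$ sum to zero. Given the design, its partial sums are centered Gaussian with variances at most $N$. Summation by parts and monotonicity give, whp,

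$$\widehat m_*^Te^\perp\le C(N\log N)^{1/2}\{\widehat m_*(1-\delta)-\widehat m_*(\delta)\}.$$

Combining the two bounds proves (b). ∎
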